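\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cG}{\mathsf{G}}
\newcommand{\cO}{\mathsf{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Few Good Apples: Committed Minorities Select Efficiency\\ in Patient Repeated Games with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a repeated game with restarts, anonymous agents may leave their partners and start over with new ones. Earlier work shows how to sustain good outcomes in such games, but leaves the bad equilibria in place. We show that an arbitrarily small committed minority removes them. Take any finite game, with any number of players and any private monitoring under which players see their own payoffs. Suppose that a fixed fraction $\eps>0$ of the agents is committed to plans drawn from a distribution that includes every ``satisficing'' plan. Then steady-state equilibria exist, and as the continuation probability tends to one, the strategic agents' payoffs in \emph{all} of them become weakly Pareto undominated. For two equally large populations we prove a converse. Every efficient payoff strictly above the mixed minmax is, to any accuracy, the payoff of all patient equilibria under a suitable small minority, which uses hazing as a bargaining tool. If roles are instead redrawn in every match, a small minority selects the egalitarian value, unless some one-shot equilibrium pays more on average. In symmetric games this gives nearly maximum welfare, which we also obtain in all Nash equilibria of large finite populations with long finite horizons.
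\end{abstract}

\section{Introduction}

An agent who can always find a new partner is hard to punish. Repeated games with restarts~\cite{BC24,FFB25} show how anonymous agents can cooperate anyway. Everyone follows a common sequence of actions and leaves any partner who departs from it. The sequence opens with a costly \emph{hazing period}, so nobody wants to start again.

\begin{table}[b]
\centering
\begin{minipage}{0.4\textwidth}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $C$ & $D$\\ \hline
$C$ & $2,2$ & $0,3$\\ \hline
$D$ & $3,0$ & $1,1$\\ \hline
\end{tabular}
\caption{Prisoner's dilemma}\label{tab:pd}
\end{minipage}
\begin{minipage}{0.4\textwidth}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $X$ & $Y$\\ \hline
$X$ & $2,1$ & $0,0$\\ \hline
$Y$ & $0,0$ & $1,2$\\ \hline
\end{tabular}
\caption{Two conventions}\label{tab:bos}
\end{minipage}
\end{table}

In Table~\ref{tab:pd}, two rounds of $(D,D)$ followed by $(C,C)$ forever are stable when the discount factor $\beta$ is close to one. So are $k$ rounds of $(D,D)$ followed by $(C,C)$, for every $k\ge2$, and so is $(D,D)$ forever. The average payoffs $1+\beta^k$ of these equilibria fill the interval $[1,2]$ as $\beta\to1$. We may be able to compute the best sequence, but an anonymous population has no authority that could make everyone adopt it. A designer of artificial agents will typically control only a few of its members. This raises the following question:

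\begin{center}
\emph{When does the option to restart make good outcomes unavoidable, and who gets the gains?}
\end{center}

We answer it for populations in which a fraction $\eps>0$ of the agents is \emph{committed} to fixed plans, while the rest best respond. We call the distribution of committed plans a \emph{seed}. The seed is \emph{rich} if it puts some mass on every \emph{satisficer}: a plan that cycles through fixed actions and leaves when its payoffs fall too far behind a target. Its other plans may be arbitrary, even hostile. The stage game is finite, players observe their own payoffs, and $\beta$ is the probability that a match escapes accidental break-up in each round. We fix $\eps$ and the seed before letting $\beta\to1$.

\begin{enumerate}
\item \textbf{Every equilibrium is nearly efficient} (Theorem~\ref{thm:eff}). For any number of roles and any rich seed, no feasible outcome improves on a steady-state equilibrium for the strategic agents of all roles by more than a vanishing amount. There is no condition on payoffs, no further condition on monitoring, and no equilibrium refinement.
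\item \textbf{The minority can choose the outcome} (Theorem~\ref{thm:select}). With two equally large populations, fix an efficient payoff strictly above the mixed minmax. A suitable rich seed, however small, nearly guarantees this payoff to both roles in every steady-state equilibrium. For games with no payoff ties and some feasible payoff strictly above the minmax, this identifies the limit payoffs exactly. They form the efficient frontier of the folk theorem set (Corollary~\ref{cor:char}).
\item \textbf{Redrawing roles selects the egalitarian value} (Theorem~\ref{thm:rawls}). This holds for every small rich seed, unless a one-shot equilibrium has a higher average payoff. The lower bound extends to large finite populations with long finite horizons, with no steady-state assumption (Theorem~\ref{thm:finite}).
\end{enumerate}

\subsection{Related Work}

Berker and Conitzer~\cite{BC24} introduced the problem of computing optimal stable sequences. Our starting point is its extension to asymmetric games by Fleischmann, Fragkia and Berker~\cite{FFB25}, whose results include the following.

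\begin{theorem}[Informal, from \cite{FFB25}]\label{thm:ffb}
Consider a two-player game with observable actions and a periodic goal sequence $\gamma$. Suppose that some action pair holds each player's best deviation payoff strictly below her average payoff in $\gamma$. Then, for large $\beta$, repeating that pair long enough and then cycling through $\gamma$ is stable.
\end{theorem}

Russell, Leung and Turrini~\cite{RLT26} ask which sequence emerges under replicator dynamics in the prisoner's dilemma. They find that the basin of defection shrinks with patience and sequence length, but that the dynamics favor sequences with more hazing than necessary.

Economists have studied similar models under the name of voluntary separation~\cite{GR96,Kra96,FO09}. Our steady state follows~\cite{FO09,IIV21}. The closest precursor of our first result is due to Rob and Yang~\cite{RY10}. They add unconditional cooperators and defectors to the prisoner's dilemma, restrict attention to a class of equilibria, and show that the search for good partners encourages cooperation. We know of no earlier efficiency theorem for all equilibria of general games with separation.

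Bounding a player's payoff by letting her imitate a committed type is the basic method of the reputation literature~\cite{KMRW82,FL89}. When equally patient partners cannot leave, known selection results need special structure. Aumann and Sorin~\cite{AS89} assume common interests, pure equilibria and types of bounded recall, while Abreu and Pearce~\cite{AP07} assume binding contracts. Reputation can fail even under common interests~\cite{CT97}. In populations, committed types can cause delay in bargaining~\cite{AE14}. They can also destroy cooperation among many anonymous agents, as in the ``bad apples'' theorem of Sugaya and Wolitzky~\cite{SW20}.

We borrow several other ideas. A minority whose members recognize each other appears in Robson's secret handshake~\cite{Rob90}. Satisficers combine Simon's aspiration levels~\cite{Sim55} with a statistical test in the style of Radner~\cite{Rad81}. Our hazing period is that of Theorem~\ref{thm:ffb}, played with mutual minmax actions as in~\cite{FM86}. Binmore~\cite{Bin98} argued that the freedom to redraw social roles leads to egalitarian outcomes.

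\subsection{Motivating Examples}

\paragraph{A minority alone is not enough.}
Suppose that nobody can leave in Table~\ref{tab:pd}, and that a fraction $\eps<1/2$ plays grim trigger. Let strategic agents defect for $k$ rounds and then cooperate, switching to permanent defection if the partner ever does otherwise. Choose $k$ so that $\beta^k\to2\eps$ as $\beta\to1$. Conforming pays $1+2\eps(1-\eps)+o(1)$, opening with $C$ pays at most $1+\eps$, and later deviations do not pay. So there is an equilibrium that is barely better than permanent defection.

\paragraph{Good partners are either easy to find or worth imitating.}
Now allow leaving, and let a fraction $\eps$ of column players cooperate and leave any defector. These agents need not be easy to find. They drop out of circulation once they settle down, so their share among the \emph{unmatched} agents may vanish as $\beta\to1$. But if they settle down quickly, then any column player can do so too, by copying them. If they do not, they pile up among the unmatched, where any row player can find one. Lemma~\ref{lem:product} makes this precise: the equilibrium payoffs satisfy
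\[
(2-V^{(1)})_+\,(2-V^{(2)})_+\le 4(1-\beta)/\eps,\qquad\text{where } z_+=\max(z,0).
\]

\paragraph{Hazing works like a strike.}
In Table~\ref{tab:bos}, suppose that almost everyone plays $(X,X)$, while a few agents in each role haze their partners and then insist on $(Y,Y)$. The committed row players are a windfall for their partners. The committed column players are rejected again and again, and each rejection wastes a row player's time. Because of hazing, the waste exceeds the windfall. The strategic agents as a whole then fall inside the efficient frontier, which our first result forbids. Section~\ref{sec:select} turns this informal argument into a theorem.

\subsection{Organization of the Paper}
Sections~\ref{sec:prelim} and~\ref{sec:eq} set up the model and show that equilibria exist. Section~\ref{sec:eff} establishes efficiency, Section~\ref{sec:select} treats selection with two fixed roles, and Section~\ref{sec:reassign} treats random roles. Section~\ref{sec:future} lists open questions. Appendix~\ref{app:tight} shows that our main inequality has the right order, and Appendix~\ref{app:proofs} contains the full proofs.

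\section{Preliminaries}\label{sec:prelim}

A game $\Gamma$ has $n\ge2$ roles. Role $i$ has a finite action set $A^{(i)}$ and a finite set of private signals, and $A=\prod_iA^{(i)}$.
\begin{itemize}
\item When $a\in A$ is played, a signal profile is drawn from a distribution that depends only on $a$. Signals may be arbitrarily correlated across players.
\item Player $i$'s payoff $u^{(i)}_t\in[0,1]$ in round $t$ is a function of her own action and signal. Its expectation given $a$ is $p^{(i)}(a)$. We extend $p$ to mixed actions.
\item The feasible set $F$ is the convex hull of $\{p(a):a\in A\}$. A vector $v\in F$ is \emph{efficient} if no other $z\in F$ has $z\ge v$. It is \emph{weakly efficient} if no $z\in F$ is larger in every coordinate.
\item A \emph{goal sequence} $\gamma\in A^r$ has \emph{goal value} $v_\gamma=\frac1r\sum_kp(\gamma_k)$. Goal values are dense in $F$.
\end{itemize}

A \emph{match} consists of one agent per role, playing in rounds $t=0,1,\dots$. After each round any member may leave, which ends the match. Independently, the match breaks up by accident with probability $1-\beta$, where $\beta\in(0,1)$. Let $\ell\ge1$ be the number of rounds played.

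A \emph{plan} assigns mixed actions and leaving probabilities to an agent's private histories within a match. Its randomness is drawn afresh in each match. Let $S^{(i)}$ be the set of plans for role $i$, with the product topology. For a profile $s$ of plans, define
\[
T(s)=\E_s[\ell]\in\Bigl[1,\frac1{1-\beta}\Bigr],\qquad R^{(i)}(s)=\E_s\sum_{t<\ell}u^{(i)}_t.
\]
When an argument is a distribution over plans, we integrate over it, independently across roles. Whether round $t$ is played is settled before that round begins. Hence, for every fixed set $J$ of rounds,
\begin{equation}\label{eq:wald}
\E_s\sum_{t\in J,\ t<\ell}u^{(i)}_t=\E_s\sum_{t\in J,\ t<\ell}p^{(i)}(a_t).
\end{equation}

\section{Equilibrium Populations}\label{sec:eq}

Each role has a unit mass of agents. Those whose match has ended enter the \emph{pool} and are rematched at random for the next round. In each role $i$, a fraction $\eps\in(0,1)$ is committed, with plans distributed according to $\mu^{(i)}$. We call $\mu=(\mu^{(i)})_i$ the \emph{seed}. The remaining agents are \emph{strategic}. Nobody is told whether a partner is committed.

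Let $x^{(j)}$ be the distribution of plans in the pool of role $j$. An agent of role $i$ who uses plan $s$ in each match earns the long-run average payoff
\[
U^{(i)}(s;x)=\frac{R^{(i)}(s,x^{(-i)})}{T(s,x^{(-i)})}.
\]
A plan's share of the population is proportional to its share of the pool times the expected length of its matches. This gives the first condition below.

\begin{definition}[Equilibrium]\label{def:eq}
A (steady-state) \emph{equilibrium} consists of pool distributions $x^{(i)}$ and distributions $\nu^{(i)}$ of strategic plans such that, for each $i$:
\begin{enumerate}
\item the population is in a steady state, that is,
\begin{equation}\label{eq:steady}
\bigl((1-\eps)\nu^{(i)}+\eps\mu^{(i)}\bigr)(ds)=\frac{T(s,x^{(-i)})}{T(x)}\,x^{(i)}(ds);
\end{equation}
\item $\nu^{(i)}$ is concentrated on the plans that attain $V^{(i)}:=\max_{s\in S^{(i)}}U^{(i)}(s;x)$.
\end{enumerate}
We call $V=(V^{(i)})_i$ the \emph{equilibrium payoff}.
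\end{definition}

\begin{remark}\label{rem:stable}
Let $\tau$ be the length that the match would have without accidents. Then $R^{(i)}=\E\sum_{t<\tau}\beta^tu^{(i)}_t$ and $T=\E\sum_{t<\tau}\beta^t$, so $U^{(i)}$ is the discounted utility with restarts of~\cite{FFB25}, multiplied by $1-\beta$. When actions are observable, a sequence $\sigma\in A^\N$ defines \emph{Out-for-Tat} plans, which follow $\sigma$ and leave after any deviation. Against them, one can only follow $\sigma$ forever, or follow it up to a last round. So $\sigma$ is stable in the sense of~\cite{FFB25} exactly when these plans form an equilibrium with $\eps=0$.
\end{remark}

Unlike stable sequences, equilibria always exist. The proof is a fixed-point argument.

\begin{restatable}{proposition}{PropExistence}\label{prop:exist}
An equilibrium exists for every $\Gamma$, $\beta$, $\eps$ and $\mu$.
\end{restatable}

\section{Efficiency Results}\label{sec:eff}

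We need two things from committed plans: a bad match costs them little, and a match among themselves tends to last.

\begin{definition}[Pact]
Let $w\in\mathbb{R}^n$, $K>0$ and $q\in(0,1]$. A profile $f$ of plans is a \emph{$(w,K,q)$-pact} if the following hold.
\begin{enumerate}
\item \emph{Safety.} Whatever her partners do, an agent using $f^{(i)}$ has $\sum_{t<k}u^{(i)}_t\ge kw^{(i)}-K$ for all $k\le\ell$.
\item \emph{Durability.} If everyone follows $f$ and there are no accidents, then with probability at least $q$ nobody ever leaves.
\end{enumerate}
\end{definition}

A pact need not satisfy any incentive constraint. For example, let actions be observable and let $\sigma$ be any finite prefix followed by repetitions of $\gamma$. Its Out-for-Tat plans form a $(v_\gamma,1+H,1)$-pact, where $H=\max_{i,\,k\ge0}\sum_{t<k}(v^{(i)}_\gamma-p^{(i)}(\sigma_t))$ is the largest total hazing along $\sigma$. With noisy signals we use the following plans.

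\begin{definition}[Satisficers, rich seeds]
Given a goal sequence $\gamma$, a target $w\in\Q^n$ and a tolerance $B\in\N$, the \emph{satisficer} of role $i$ cycles through her actions in $\gamma$. She leaves after $k$ rounds if $\sum_{t<k}u^{(i)}_t<kw^{(i)}-B$. A seed is \emph{rich} if each $\mu^{(i)}$ gives positive mass to each of the countably many satisficers of role $i$.
\end{definition}

When payoffs are rational, any seed with positive mass on every computable pure plan is rich. Thus a rich seed need not be designed with any outcome in mind.

\begin{restatable}{lemma}{LemSatisficers}\label{lem:sat}
If $w\in\Q^n$ and $w^{(i)}<v^{(i)}_\gamma$ for all $i$, then for all large $B$ the satisficers with parameters $(\gamma,w,B)$ form a $(w,B+1,1/2)$-pact.
\end{restatable}

The next inequality is our main tool.

\begin{restatable}{lemma}{LemProduct}\label{lem:product}
Let $f$ be a $(w,K,q)$-pact, and suppose that $\eps_j:=\eps\mu^{(j)}(\{f^{(j)}\})>0$ for $j=2,\dots,n$. Then every equilibrium satisfies
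\[
\prod_{i=1}^n\bigl(w^{(i)}-V^{(i)}\bigr)_+\ \le\ \frac{K^n(1-\beta)}{q\,\eps_2\cdots\eps_n}.
\]
\end{restatable}
\noindent\emph{Proof Sketch.} A strategic agent can imitate the pact. So a role can fall well short of its target only if its followers of the pact have short matches, in which case they are common in the pool. If that holds for roles $2,\dots,n$, then a follower in role $1$ often meets a full set of them, and her expected match length is large.

\begin{restatable}[Efficiency of all equilibria]{theorem}{ThmEfficiency}\label{thm:eff}
Fix a game $\Gamma$, a rich seed $\mu$, a fraction $\eps\in(0,1)$ and $\eta>0$. There is $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$, every equilibrium payoff $V$ has the following properties.
\begin{enumerate}
\item No $z\in F$ satisfies $z^{(i)}>V^{(i)}+\eta$ for all $i$.
\item Some $z\in F$ satisfies $\|z-V\|_\infty\le\eps$.
\end{enumerate}
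\end{restatable}

The first property has no error term in $\eps$, whatever the rest of the seed does. The next section depends on this.

\begin{remark}
The order of limits matters. Lemma~\ref{lem:product} is informative once $\eps$ is much larger than $(1-\beta)^{1/(n-1)}$, and Appendix~\ref{app:tight} shows that its dependence on $\eps$ and $\beta$ cannot be improved in general.
\end{remark}

\begin{remark}
Discounting need not come from accidents alone. Suppose that $U^{(i)}$ is computed with $\beta$, while~\eqref{eq:steady} is computed with a survival probability $\beta'\in[\beta,1)$. Since $\sum_{t<\tau}(\beta')^t\le\frac{1-\beta}{1-\beta'}\sum_{t<\tau}\beta^t$, the proof of Lemma~\ref{lem:product} applies with each $\eps_j$ multiplied by $\frac{1-\beta'}{1-\beta}$. Theorem~\ref{thm:eff} therefore holds as long as this ratio stays bounded away from zero.
\end{remark}

\section{Selecting a Payoff by Hazing}\label{sec:select}

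Theorem~\ref{thm:eff} does not say how the gains are divided. For $n=2$, we show that the seed can determine the division. Let
\[
m^{(i)}=\min_{\alpha\in\Delta(A^{(-i)})}\ \max_{a\in A^{(i)}}p^{(i)}(a,\alpha)
\]
be role $i$'s mixed minmax payoff. A vector $v$ is \emph{individually rational} if $v\ge m$, and \emph{strictly} so if both inequalities are strict.

\begin{restatable}[Selection]{theorem}{ThmSelection}\label{thm:select}
Let $n=2$, let $v$ be efficient and strictly individually rational, and let $\eta\in(0,1)$. There is a rich seed with the following property. For every $\eps\in(0,1)$ there is $\beta_0<1$ such that, for all $\beta\in[\beta_0,1)$, every equilibrium satisfies
\[
V^{(1)}\ge v^{(1)}-\eta\qquad\text{and}\qquad V^{(2)}\ge v^{(2)}-\eta.
\]
\end{restatable}
\noindent\emph{Proof Sketch.} Most committed agents minmax their partner for a fixed number of rounds and then satisfice with a target just below $v$. Since $v$ is efficient, protecting one's own payoff also caps the partner's. If one role earned much less than its share of $v$, its committed agents would spend a constant fraction of their time hazing strategic partners. We weight the two roles by a line separating the limit payoff from $F$, which exists by Theorem~\ref{thm:eff}. Under these weights, no other kind of match can make up for that loss.

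\medskip
Fleischmann et al.~\cite{FFB25} ask how agents could verify each other's mixed actions. For this guarantee, no verification is needed. Committed agents randomize privately and monitor only their own payoffs.

Together, the two theorems give a characterization. Let $E(\eps,\mu)$ be the set of accumulation points of equilibrium payoffs as $\beta\to1$. It is nonempty by Proposition~\ref{prop:exist}. Call $v$ \emph{attainable} if there are $\eps_k\to0$ and rich seeds $\mu_k$ such that \emph{some} sequence $V_k\in E(\eps_k,\mu_k)$ converges to $v$. Call it \emph{selectable} if they can be chosen so that \emph{every} such sequence converges to $v$.

\begin{restatable}{corollary}{CorCharacterization}\label{cor:char}
Let $n=2$, and suppose that some feasible vector is strictly individually rational.
\begin{enumerate}
\item Every attainable vector is weakly efficient and individually rational.
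\item Every efficient, individually rational vector is selectable.
\end{enumerate}
If also each $p^{(i)}$ is injective on $A$, then the attainable vectors, the selectable vectors, and the efficient individually rational vectors coincide.
\end{restatable}

\section{Random Player Reassignment}\label{sec:reassign}

We now turn to the variant in~\cite[Section~6]{FFB25}, for any $n\ge2$. There is a single population, and roles are assigned uniformly at random in each new match. An agent now chooses a plan for every role, $s=(s^{(i)})_i$. The pool is a distribution $x$ over such tuples, with marginals $x^{(i)}$. Put
\[
\bar T(s;x)=\frac1n\sum_iT(s^{(i)},x^{(-i)}),\qquad \bar R(s;x)=\frac1n\sum_iR^{(i)}(s^{(i)},x^{(-i)}),
\]
and write $T(x)$ for $T(x^{(1)},\dots,x^{(n)})$. Equilibrium is defined as in Definition~\ref{def:eq}, with $\bar T(s;x)$ in the numerator of~\eqref{eq:steady} and the single payoff $V=\max_s\bar R(s;x)/\bar T(s;x)$. A seed is rich if it gives positive mass to the tuple of satisficers for each $(\gamma,w,B)$.

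Define the \emph{egalitarian value}
\[
e=\max_{z\in F}\min_iz^{(i)}.
\]
Let $\mathcal{V}$ consist of $e$ together with every number above $e$ of the form $\frac1n\sum_ip^{(i)}(\alpha)$, where $\alpha$ is a mixed Nash equilibrium of the one-shot game.

\begin{restatable}{theorem}{ThmEgalitarian}\label{thm:rawls}
With random reassignment, equilibria always exist. For every $\Gamma$ and $\eta>0$ there is $\eps_0>0$ with the following property. For every $\eps\in(0,\eps_0)$, every rich seed, and all $\beta$ sufficiently close to one, every equilibrium payoff is within $\eta$ of $\mathcal{V}$.
\end{restatable}
\noindent\emph{Proof Sketch.} The lower bound is the argument of Lemma~\ref{lem:product}. If $V$ is well above $e$, a lasting match cannot keep all of its strategic members from leaving. Nearly all play then takes place in first rounds, where it must be close to a one-shot equilibrium.

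\medskip
In a symmetric game, $e$ is the maximum welfare per player, so $\mathcal{V}=\{e\}$. All equilibria then have nearly maximum welfare, for every small rich seed.

The lower bound needs neither a continuum nor a steady state. Consider $N$ agents, with $n$ dividing $N$, who play for $M$ rounds. In each round the unmatched agents are split uniformly at random into matches, with uniformly random roles. Here we allow $\beta=1$. At the outset, each agent is independently and privately made a \emph{follower} with probability $\eps$. A follower uses $f^{(i)}$ whenever she has role $i$. The others maximize their expected average payoff, and may condition on the date, on their partners' names and on all their earlier matches.

\begin{restatable}{theorem}{ThmFinite}\label{thm:finite}
Let $f$ be a $(w,K,q)$-pact. In every Bayesian Nash equilibrium of this finite game, the expected payoff per agent and per round is at least
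\[
\min_iw^{(i)}-K\left(\frac{1-\beta+1/M}{q\,\eps^{n-1}}\right)^{1/n}-\frac{Kn}{\eps N}.
\]
The same bound holds when each agent's payoff is conditioned on her being strategic.
\end{restatable}

By Lemma~\ref{lem:sat}, $\min_iw^{(i)}$ can be taken arbitrarily close to $e$. In Table~\ref{tab:pd} with $\beta=1$, followers who cooperate and leave defectors give the bound $2-2/\sqrt{\eps M}-4/(\eps N)$.

\section{Directions for Future Work}\label{sec:future}

Our selection theorem is for two roles. With more roles, several strategic agents may jointly exploit a committed partner during hazing, and we do not know which efficient payoffs can be selected. The proof also uses that the two populations have equal sizes, as do their committed minorities.

With fixed roles we have treated only steady states. Can a division of the gains that changes over time make long-run payoffs inefficient?

Finally, we give no rate in Theorem~\ref{thm:select}. A natural counterpart of the minimum hazing problem is to compute, for given $\beta$ and $v$, the smallest minority that approximately selects $v$.

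\appendix

\section{Tightness of the Rate}\label{app:tight}

\begin{proposition}
For all $n\ge2$, $\eps\in(0,1/2]$ and $\beta\in(0,1)$, there are a game and a seed concentrated on a $((1,\dots,1),1,1)$-pact for which some equilibrium has
\[
1-V^{(i)}\ge\frac18\min\Bigl\{1,\Bigl(\frac{1-\beta}{\eps^{n-1}}\Bigr)^{1/n}\Bigr\}\qquad\text{for every }i.
\]
\end{proposition}
\begin{proof}
Let $\theta=\bigl((2\eps)^{n-1}/(1-\beta)\bigr)^{1/n}$ and $g=1/(2+2\theta)$. Then $g$ is at least the claimed bound. Take a stag hunt with observable actions. Hare pays $1-g$. Stag pays $1$ if everyone plays Stag, and $0$ otherwise. Committed agents play Stag and leave once anyone plays Hare, which is a pact as required. Strategic agents play Hare and leave at once.

If committed agents have share $y$ of each pool, their expected match length is $T_y=1-y^{n-1}+y^{n-1}/(1-\beta)$. Condition~\eqref{eq:steady} reads $y=\eps/(\eps+(1-\eps)T_y)$, which has a solution in $[0,1]$ by continuity. This solution satisfies $y\le1/2$ and $y\le2\eps/T_y$. Hence $T_y-1\le\theta^n/T_y^{n-1}$, and so $T_y\le1+\theta$.

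Consider the expected value of $\sum_{t<\ell}(u^{(i)}_t-(1-g))$ under any plan. After opening with Hare it is $0$, since the match ends. After opening with Stag it is at most
\[
-(1-y^{n-1})(1-g)+\frac{g\,y^{n-1}}{1-\beta}=gT_y-(1-y^{n-1})\le0.
\]
So the strategic plan is optimal, and $V^{(i)}=1-g$.
\end{proof}

\section{Omitted proofs}\label{app:proofs}

\PropExistence*
\begin{proof}
Each $S^{(i)}$ is a countable product of simplices, so it is compact and metrizable. The contribution of the first $k$ rounds to $T$ or $R^{(i)}$ is a polynomial in finitely many coordinates, and the remainder is at most $\beta^k/(1-\beta)$. So these functions are continuous. Give $X=\prod_i\Delta(S^{(i)})$ the weak topology. Then $T(s,x^{(-i)})$ and $U^{(i)}(s;x)$ are jointly continuous in $(s,x)$.

Map $(x,\nu)\in X\times X$ to the set of pairs $(\hat x,\hat\nu)$ defined as follows. Each $\hat x^{(i)}$ is the probability measure proportional to
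\[
\frac{\bigl((1-\eps)\nu^{(i)}+\eps\mu^{(i)}\bigr)(ds)}{T(s,x^{(-i)})},
\]
and each $\hat\nu^{(i)}$ is any distribution on the maximizers of $U^{(i)}(\cdot\,;x)$. Since $1\le T\le1/(1-\beta)$, the first component is a continuous function of $(x,\nu)$. The second has nonempty convex values and a closed graph.

Glicksberg's theorem~\cite{Gli52} states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself, with nonempty convex values and a closed graph, has a fixed point. At a fixed point, $T(s,x^{(-i)})\,x^{(i)}(ds)$ is a constant multiple of $(1-\eps)\nu^{(i)}+\eps\mu^{(i)}$. Integrating shows that the constant is $T(x)$, which gives~\eqref{eq:steady}.
\end{proof}

\LemSatisficers*
\begin{proof}
At the start of any round that she plays, a satisficer's cumulative payoff is at most $B$ below her target. One round increases this deficit by at most $w^{(i)}\le1$. This proves safety.

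Now let everyone cycle through $\gamma$ forever. The payoffs in different cycles are independent and identically distributed. By the strong law of large numbers, $\sum_{t<k}(u^{(i)}_t-w^{(i)})\to+\infty$ almost surely for each $i$. The infimum of these sums over $i$ and $k$ is therefore almost surely finite. For large $B$ it is at least $-B$ with probability at least $1/2$, and on that event no satisficer leaves.
\end{proof}

\LemProduct*
\begin{proof}
Let $T_i=T(f^{(i)},x^{(-i)})$. By safety, $R^{(i)}(f^{(i)},x^{(-i)})\ge w^{(i)}T_i-K$. A strategic agent may use $f^{(i)}$, so
\begin{equation}\label{eq:imitate}
w^{(i)}-V^{(i)}\le K/T_i\qquad\text{for all }i.
\end{equation}
For $j\ge2$, evaluate~\eqref{eq:steady} on the set $\{f^{(j)}\}$. As $T(x)\ge1$, this gives $x^{(j)}(\{f^{(j)}\})\ge\eps_j/T_j$. By durability, $T(f)\ge q/(1-\beta)$. Counting only the matches in which all partners follow the pact, we get
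\[
T_1\ \ge\ T(f)\prod_{j\ge2}x^{(j)}(\{f^{(j)}\})\ \ge\ \frac q{1-\beta}\prod_{j\ge2}\frac{\eps_j}{T_j}.
\]
Thus $\prod_iT_i\ge q\,\eps_2\cdots\eps_n/(1-\beta)$. Take positive parts in~\eqref{eq:imitate} and multiply.
\end{proof}

\ThmEfficiency*
\begin{proof}
\emph{(Property 1.)} Choose finitely many goal sequences such that every point of $F$ is within $\eta/4$ of one of their goal values, in the maximum norm. For each of them, choose $w\in\Q^n$ with $v^{(i)}_\gamma-\eta/4\le w^{(i)}<v^{(i)}_\gamma$ for all $i$, and take the pact from Lemma~\ref{lem:sat}. By richness, Lemma~\ref{lem:product} applies to each of these finitely many pacts, none of which depends on $\beta$. Choose $\beta_0$ so that all the resulting bounds are below $(\eta/2)^n$.

If some $z\in F$ had $z^{(i)}>V^{(i)}+\eta$ for all $i$, then one of the targets would have $w^{(i)}-V^{(i)}>\eta/2$ for all $i$. This contradicts the choice of $\beta_0$.

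\emph{(Property 2.)} Let $z^{(i)}=R^{(i)}(x)/T(x)$. By~\eqref{eq:wald}, $z$ is a convex combination of the vectors $p(a)$, so $z\in F$. By~\eqref{eq:steady},
\[
z^{(i)}=(1-\eps)V^{(i)}+\eps\int U^{(i)}(s;x)\,\mu^{(i)}(ds).
\]
All payoffs lie in $[0,1]$, so $|z^{(i)}-V^{(i)}|\le\eps$.
\end{proof}

\ThmSelection*
\begin{proof}
\emph{(a) The seed.} Let $\delta=\min_i(v^{(i)}-m^{(i)})\in(0,1]$. By linear programming duality, an efficient point of a polytope maximizes a linear function with strictly positive weights. Hence there are $c_1,c_2>0$ such that
\begin{equation}\label{eq:support}
p^{(-i)}(a)-v^{(-i)}\le c_i\bigl(v^{(i)}-p^{(i)}(a)\bigr)\qquad\text{for all }a\in A,\ i\in\{1,2\}.
\end{equation}
Put $\Lambda=\max(1,c_1,c_2)$ and $\zeta=\eta^2\delta/(64\Lambda)$. By Lemma~\ref{lem:sat} and the density of goal values, there is a $(w,K,1/2)$-pact of satisficers with $w^{(i)}\ge v^{(i)}-\zeta$ for both $i$. Fix an integer $L\ge2\Lambda K/\delta$, so that in particular $L\ge K$.

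The plan $g^{(i)}$ begins with $L$ hazing rounds. In each, it draws a fresh action from a mixed action that holds the partner to $m^{(-i)}$, and it does not leave. From round $L$ on it runs the satisficer of role $i$, as though the match had just begun. Fix any rich seed $\mu_0$. Let $\mu^{(i)}$ put mass $1-\zeta$ on $g^{(i)}$ and distribute the remaining mass $\zeta$ according to $\mu_0^{(i)}$. This seed is rich, and it does not depend on $\eps$ or $\beta$.

\smallskip
\emph{(b) A floor and a cap.} Let role $i$ use $g^{(i)}$ against an arbitrary plan. Let $h=\min(\ell,L)$ be the number of hazing rounds played. If $\ell>L$ then $h=L$, so safety gives
\begin{equation}\label{eq:late}
\sum_{L\le t<\ell}\bigl(u^{(i)}_t-v^{(i)}\bigr)\ge-\zeta\ell-Kh/L.
\end{equation}
The inequality is trivial if $\ell\le L$. Each hazing round contributes at least $-1$, and therefore
\begin{equation}\label{eq:floor}
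\sum_{t<\ell}\bigl(u^{(i)}_t-v^{(i)}\bigr)\ge-\zeta\ell-2h.
\end{equation}
Now consider the partner's expected payoff in excess of $v^{(-i)}$ per round. The hazing rounds contribute at most $-\delta\,\E h$. By~\eqref{eq:wald}, \eqref{eq:support} and~\eqref{eq:late}, the later rounds contribute at most
\[
c_i\,\E\sum_{L\le t<\ell}\bigl(v^{(i)}-u^{(i)}_t\bigr)\le\Lambda\zeta\,\E\ell+\frac{\Lambda K}{L}\,\E h.
\]
By the choice of $L$,
\begin{equation}\label{eq:cap}
\E\sum_{t<\ell}\bigl(u^{(-i)}_t-v^{(-i)}\bigr)\le\Lambda\zeta\,\E\ell-\frac\delta2\,\E h.
\end{equation}

\smallskip
\emph{(c) The weights.} Fix $\eps$ and suppose that the conclusion fails. After passing to a subsequence and possibly exchanging the roles, there are equilibria with $\beta\to1$ whose payoffs $V_\beta$ converge to a vector $V$ with $V^{(2)}\le v^{(2)}-\eta$. All $o(1)$ terms below refer to this sequence.

By Theorem~\ref{thm:eff}, $F$ is disjoint from the open quadrant of vectors that exceed $V$ in both coordinates. Separating these two convex sets gives $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2=1$ and
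\begin{equation}\label{eq:separate}
\lambda\cdot z\le\lambda\cdot V\qquad\text{for all }z\in F.
\end{equation}
Taking $z=v$ gives $\lambda_2\eta\le\lambda_1(V^{(1)}-v^{(1)})\le\lambda_1$. Hence $\lambda_1\ge\eta/2$.

\smallskip
\emph{(d) Bookkeeping.} Split the population of role $i$ into three classes: the strategic agents $\cS$, the hazing part $\cG$ of the seed, and its other part $\cO$. Let $P^{(i)}_c$ be the measure of plans in class $c$. The three measures have masses $1-\eps$, $\eps(1-\zeta)$ and $\eps\zeta$. By~\eqref{eq:steady}, the pool $x^{(i)}$ is the sum of the measures
\[
x^{(i)}_c(ds)=\frac{T(x)}{T(s,x^{(-i)})}\,P^{(i)}_c(ds).
\]
For a statistic $X$ of a match and classes $c,d$, put
\[
[X]_{cd}=\frac1{T(x)}\iint\E_{s,s'}[X]\;x^{(1)}_c(ds)\,x^{(2)}_d(ds').
\]
A star in place of a class denotes the sum over all classes. Thus
\[
[X]_{c*}=\int\frac{\E_{s,x^{(2)}}[X]}{T(s,x^{(2)})}\,P^{(1)}_c(ds),
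\]
and likewise for role $2$. In particular, $[\ell]_{c*}$ and $[\ell]_{*c}$ both equal the mass of class $c$. So $[\ell]_{\cS\cG}+[\ell]_{\cO\cG}=[\ell]_{\cG\cS}+[\ell]_{\cG\cO}$, which gives
\begin{equation}\label{eq:balance}
\bigl|[\ell]_{\cS\cG}-[\ell]_{\cG\cS}\bigr|\le\eps\zeta.
\end{equation}

\smallskip
\emph{(e) Strategic agents of role 1 are hazed often.} A strategic agent of role $2$ may use $g^{(2)}$. By~\eqref{eq:floor},
\[
V_\beta^{(2)}\ge U^{(2)}(g^{(2)};x)\ge v^{(2)}-\zeta-\frac{2[h]_{*\cG}}{\eps(1-\zeta)}.
\]
It follows that
\[
[h]_{*\cG}\ge\eps(1-\zeta)(\eta-\zeta)/2-o(1)\ge\eps(\eta/2-\zeta)-o(1).
\]
Little of this hazing is spent on committed partners. First, $[h]_{\cO\cG}\le[\ell]_{\cO*}=\eps\zeta$. Second, durability gives $T(g^{(1)},g^{(2)})\ge\frac1{2(1-\beta)}$, while $h\le L$. Hence $[h]_{\cG\cG}\le2L(1-\beta)[\ell]_{\cG\cG}=o(1)$. Since $\zeta\le\eta/8$, we conclude that
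\begin{equation}\label{eq:waste}
[h]_{\cS\cG}\ge\eps(\eta/2-2\zeta)-o(1)\ge\eps\eta/4-o(1).
\end{equation}

\smallskip
\emph{(f) Nothing makes up for this loss.} Let $Z_i=\sum_{t<\ell}(u^{(i)}_t-V^{(i)})$, where $V$ is the limit payoff. Strategic agents earn $V_\beta$, so
\[
[Z_1]_{\cS*}=(1-\eps)\bigl(V^{(1)}_\beta-V^{(1)}\bigr)=o(1),
\]
and likewise $[Z_2]_{*\cS}=o(1)$. Splitting by the class of the partner gives
\begin{equation}\label{eq:account}
\begin{aligned}
o(1)={}&[\lambda_1Z_1+\lambda_2Z_2]_{\cS\cS}+\bigl(\lambda_1[Z_1]_{\cS\cO}+\lambda_2[Z_2]_{\cO\cS}\bigr)\\
&+\bigl(\lambda_1[Z_1]_{\cS\cG}+\lambda_2[Z_2]_{\cG\cS}\bigr).
\end{aligned}
\end{equation}
The first term is at most $0$, by~\eqref{eq:wald} and~\eqref{eq:separate}. The second is at most $\eps\zeta$, since $Z_i\le\ell$. For the third, \eqref{eq:cap} gives
\begin{align*}
[Z_1]_{\cS\cG}&\le\bigl(v^{(1)}-V^{(1)}+\Lambda\zeta\bigr)[\ell]_{\cS\cG}-\tfrac\delta2[h]_{\cS\cG},\\
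[Z_2]_{\cG\cS}&\le\bigl(v^{(2)}-V^{(2)}+\Lambda\zeta\bigr)[\ell]_{\cG\cS}.
\end{align*}
Both $[\ell]_{\cS\cG}$ and $[\ell]_{\cG\cS}$ are at most $\eps$. Using~\eqref{eq:balance}, the third term is therefore at most
\[
\lambda\cdot(v-V)\,[\ell]_{\cS\cG}+\eps\zeta+\Lambda\eps\zeta-\lambda_1\tfrac\delta2[h]_{\cS\cG}.
\]
Here $\lambda\cdot(v-V)\le0$ by~\eqref{eq:separate}. Inserting~\eqref{eq:waste} and $\lambda_1\ge\eta/2$, we find that the right side of~\eqref{eq:account} is at most
\[
(2+\Lambda)\eps\zeta-\frac{\eps\eta^2\delta}{16}+o(1)\le-\frac{\eps\eta^2\delta}{64}+o(1).
\]
This contradicts~\eqref{eq:account}.
\end{proof}

\CorCharacterization*
\begin{proof}
\emph{(Claim 1.)} By Theorem~\ref{thm:eff}, each point of $E(\eps_k,\mu_k)$ is within $\eps_k$ of $F$, and no feasible vector exceeds it in both coordinates. So any limit of such points is feasible and weakly efficient. A strategic agent can best respond to the pool's distribution of first actions and then leave. Hence $V\ge m$ in every equilibrium.

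\emph{(Claim 2.)} Let $v$ be efficient and individually rational, and let $z\in F$ be strictly individually rational. For $k\ge2$, choose an efficient $v_k\ge(1-1/k)v+z/k$. Then $v_k$ is strictly individually rational. Let $\mu_k$ be the seed that Theorem~\ref{thm:select} gives for $v_k$ and $\eta=1/k$, and let $\eps_k=1/k$. Every accumulation point of a sequence $V_k\in E(\eps_k,\mu_k)$ is feasible and at least $v$. By efficiency, it equals $v$.

For the last statement, it suffices to show that every weakly efficient $v$ is efficient. Otherwise, up to exchanging the roles, some $z\in F$ has $z^{(1)}=v^{(1)}$ and $z^{(2)}>v^{(2)}$. No feasible vector has a larger first coordinate, since mixing a little of it into $z$ would exceed $v$ in both coordinates. So the first coordinate has two distinct maximizers in $F$. This is impossible when $p^{(1)}$ is injective on $A$.
\end{proof}

\ThmEgalitarian*
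\begin{proof}
\emph{(a) Existence.} The proof of Proposition~\ref{prop:exist} applies with one population, the plan space $\prod_iS^{(i)}$, and the functions $\bar T$ and $\bar R$. Note that $\int\bar T(s;x)\,x(ds)=T(x)$.

\smallskip
\emph{(b) Lower bound.} By Lemma~\ref{lem:sat}, there is a $(w,K,1/2)$-pact $f$ of satisficers with $\min_iw^{(i)}\ge e-\eta/2$. Let $\eps'=\eps\mu(\{f\})>0$ and $T_f=\bar T(f;x)$. Imitation, the steady state and durability give, in turn,
\[
V\ge e-\frac\eta2-\frac K{T_f},\qquad x(\{f\})\ge\frac{\eps'}{T_f},\qquad T_f\ge\frac{x(\{f\})^{n-1}}{2(1-\beta)}.
\]
Thus $T_f^n\ge(\eps')^{n-1}/(2(1-\beta))$, and $V\ge e-\eta$ once $\beta$ is close enough to one.

\smallskip
\emph{(c) Payoffs above $e$.} Consider an equilibrium with $V\ge e+\eta$, for any $\beta$ and any seed. Let $Y_i=\sum_{1\le t<\ell}(u^{(i)}_t-V)$. An optimal tuple $s$ maximizes $\bar R-V\bar T$. Modify $s^{(i)}$ so that it plays the same first round and then leaves. This lowers $\bar R-V\bar T$ by $\frac1n\E_{s^{(i)},x^{(-i)}}[Y_i]$, so that expectation is nonnegative.

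The committed part of the pool is $x_{\mathsf C}(ds)=\eps\,T(x)\,\mu(ds)/\bar T(s;x)$, and the rest of the pool is concentrated on optimal tuples. We have $Y_i\ge-\ell$ and $T(s^{(i)},x^{(-i)})\le n\bar T(s;x)$. Therefore
\[
\E_x[Y_i]\ge-\int T(s^{(i)},x^{(-i)})\,x_{\mathsf C}(ds)\ge-n\eps\,T(x).
\]
By the minimax theorem, there is a probability vector $\lambda$ with $\lambda\cdot p(a)\le e$ for all $a\in A$. By~\eqref{eq:wald}, $\sum_i\lambda_i\E_x[Y_i]\le-\eta\,(T(x)-1)$. Combining the two inequalities gives
\[
1-1/T(x)\le n\eps/\eta.
\]

Let $\alpha^{(i)}$ be the distribution of first actions under $x^{(i)}$, and let $\bar p(\alpha)=\frac1n\sum_ip^{(i)}(\alpha)$. By the steady state, the population's average payoff is $\frac1n\sum_iR^{(i)}(x)/T(x)$, and it is within $\eps$ of $V$. It is also a convex combination of $\bar p(\alpha)$, with weight $1/T(x)$, and a number in $[0,1]$. Hence
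\begin{equation}\label{eq:close}
|V-\bar p(\alpha)|\le\eps+n\eps/\eta.
\end{equation}
An agent can best respond to $\alpha$ in each role and then leave, so
\begin{equation}\label{eq:oneshot}
V\ge\frac1n\sum_i\max_{a\in A^{(i)}}p^{(i)}(a,\alpha^{(-i)}).
\end{equation}

Suppose that there were a sequence of such equilibria with $\eps\to0$ whose payoffs stay at distance more than $\eta$ from $\mathcal{V}$. Pass to a subsequence along which $\alpha\to\alpha_*$. By~\eqref{eq:close} and~\eqref{eq:oneshot}, the players' nonnegative gains from deviating at $\alpha_*$ sum to zero, so $\alpha_*$ is a Nash equilibrium. By~\eqref{eq:close}, $V\to\bar p(\alpha_*)\ge e+\eta$. This limit belongs to $\mathcal{V}$, a contradiction.

So there is $\eps_0>0$ such that, for $\eps<\eps_0$, every equilibrium payoff $V\ge e+\eta$ is within $\eta$ of $\mathcal{V}$. By (b), all other equilibrium payoffs are within $\eta$ of $e$ when $\beta$ is close to one.
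\end{proof}

\ThmFinite*
\begin{proof}
Let $k_t$ be the number of followers who start a new match in round $t$. Let $G_t$ be the number of new matches in round $t$ that consist only of followers. Suppose that the pool contains $b>0$ agents, so $n\le b\le N$. Given the pool, the expectation of $G_t$ is
\begin{equation}\label{eq:meet}
\frac bn\cdot\frac{k_t(k_t-1)\cdots(k_t-n+1)}{b(b-1)\cdots(b-n+1)}\ \ge\ \frac{(k_t-n+1)_+^n}{nN^{n-1}}.
\end{equation}
The lower bound also holds for an empty pool.

Whenever a match of followers forms, draw all of its actions, signals and leaving decisions in advance, ignoring accidents and the horizon. Call the match \emph{durable} if nobody would ever leave. The expected number of durable matches is at least $q\sum_t\E G_t$.

On the other hand, each durable match either ends by accident or is present in the last round. The expected number of followers is $\eps N$. So in any round, the expected number of matches of followers is at most $\eps N/n$, and each suffers an accident with probability $1-\beta$. Hence
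\[
q\sum_{t<M}\E G_t\le\frac{\eps N}n\bigl((1-\beta)M+1\bigr).
\]
Combining this with~\eqref{eq:meet} and Jensen's inequality gives
\begin{equation}\label{eq:pool}
\frac1M\sum_{t<M}\E k_t\le n+N\Bigl(\frac{\eps(1-\beta+1/M)}q\Bigr)^{1/n}.
\end{equation}

Let $W_j$ be agent $j$'s expected average payoff, conditional on her being a follower. By safety, a follower earns at least $\min_iw^{(i)}$ per round, less $K$ for each match that she starts. Summing over the followers and taking expectations gives
\[
\eps M\sum_{j=1}^NW_j\ge\eps NM\min_iw^{(i)}-K\sum_{t<M}\E k_t.
\]
By~\eqref{eq:pool}, $\frac1N\sum_jW_j$ is at least the claimed bound.

Finally, types are independent and private. So a strategic agent $j$ who behaves as a follower earns exactly $W_j$, and in equilibrium she earns at least this much. Both statements follow.
\end{proof}

\end{document}
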